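# THE EXACT TRADE-OFF BETWEEN EMPIRICAL AND SMOOTHED ESTIMATION OF A CROSSING POINT AT HIGH CONFIDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the crossing point of two densities with a monotone likelihood ratio are compared by the upper $\delta$-quantiles of their errors. The sample sizes tend to infinity, then $\delta$ tends to zero, and estimators may depend on $\delta$. Under mild continuity and identifiability conditions, the error of the empirical estimator can be reduced to $4/5$ of its value uniformly over all pairs of densities, and $4/5$ is best possible. If the error in each direction must be at most $\kappa\ge 4/5$ times that of the empirical estimator, the best ratio at a smooth transversal crossing is $\max\{0,\,4^{1/3}-(9\kappa/4)^{1/3}\}$. The faster rate of kernel smoothing is available when $\kappa>16/9$ and unavailable when $\kappa<16/9$. These results follow from a necessary and sufficient condition for a continuous, equivariant error bound to be attainable.

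**Keywords.** Cube root asymptotics, inadmissibility, monotone likelihood ratio, optimal recovery, superefficiency, Youden index.

## 1. Introduction

A continuous marker is turned into a diagnosis by declaring a patient diseased when the marker exceeds a cutoff. Let $F$ and $G$ be the distribution functions of the marker among healthy and diseased patients, with densities $f$ and $g$. Youden's (1950) index for the cutoff $x$ is $F(x)-G(x)$. When $g/f$ is increasing, the index is largest at the crossing point $\theta$, where $f(\theta)=g(\theta)$.

We look for $\theta$ in a known interval, taken to be $I=[0,1]$. For $L\ge2$, let $\mathcal D(L)$ be the class of pairs $P=(F,G)$ satisfying the following conditions on $I$.

(A1) $g/f$ is nondecreasing, and equals $1$ at a point $\theta\in[1/L,\,1-1/L]$.

(A2) $1/L\le f,g\le L$, and $|f(x)-f(x')|+|g(x)-g(x')|\le L|x-x'|^{1/L}$.

(A3) $|g(x)-f(x)|\ge |x-\theta|^L/L$.

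These conditions allow cusps, kinks and tangential crossings. Our estimators will not depend on $L$. We call $P$ *regular* if it lies in some $\mathcal D(L)$, the densities are continuously differentiable near $\theta$, and $a=g'(\theta)-f'(\theta)>0$.

The data are independent samples
$$X_1,\dots,X_m\sim F,\qquad Y_1,\dots,Y_n\sim G,$$
with $m/n\to\lambda\in(0,\infty)$ and empirical distribution functions $F_m$ and $G_n$. Put $N=mn/(m+n)$.

The empirical estimator $\hat\theta$ is a maximizer of $F_m-G_n$ on $I$. At a regular pair it converges at the rate $n^{-1/3}$, with the limit law of Chernoff (1964); see also Kim and Pollard (1990). If in addition $F$ and $G$ are Hölder of order $\gamma>2$, the crossing point of two kernel density estimates converges at the rate $n^{-(\gamma-1)/(2\gamma-1)}$ (Hsieh and Turnbull, 1996). Hsieh and Turnbull (1993) proved that these rates are locally asymptotically minimax for $\gamma=2$ and $\gamma>2$ respectively, and drew attention to their use of two different estimators.

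Rates leave two questions open. Is $\hat\theta$ efficient, or can it be improved at every pair? And can one estimator have the speed of smoothing at smooth pairs without being worse than $\hat\theta$ elsewhere?

Merkl and Mohammadi (2007) gave lower bounds for error probabilities in this problem on the cube root scale. Cator (2011) showed that the closely related monotone least squares estimator has the optimal local rate at each individual function. Banerjee, Durot and Sen (2019) found that averaging inverse isotonic estimates over subsamples lowers the risk at a fixed smooth function, but makes the normalized maximal risk diverge as the number of subsamples grows. Brown and Low (1996) and Cai and Low (2006) studied the cost of adaptation for linear functionals. To our knowledge, the best constant was not known for either question.

We answer both questions for error quantiles at high confidence.

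- The empirical estimator can be improved uniformly by exactly the factor $4/5$.
- An estimator which is nowhere worse than $\hat\theta$, to first order and in either direction, can have $0.277$ times its error at smooth regular pairs, and no less. This gain is equivalent to a sample about 47 times as large, but the rate remains $n^{-1/3}$.
- A faster rate becomes possible when the permitted loss relative to $\hat\theta$ passes $16/9$.

These constants are limits as the error probability $\delta$ tends to zero. We make no claim about conventional values of $\delta$ or about mean squared error. Our estimators depend on $\delta$, as does Catoni's (2012) estimator of a mean, and we show that this dependence is necessary.

Several ideas in the proof are borrowed. Large deviation criteria and deterministic recovery problems were used for minimax constants by Donoho (1994), Korostelev (1996) and Puhalskii and Spokoiny (1998). The attainability of two-point bounds up to constants was studied by Donoho and Liu (1991), and instance by instance in location models by Wang and Gao (2026). Restraining an optimistic estimator so as to limit its worst risk goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). What is new here is an exact description of the attainable error *functions* for a crossing point, together with the solution of the resulting extremal problems.

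Section 2 states the results, and Sections 3 and 4 prove them.

## 2. The optimal constants

For an estimator $T=T_{n,\delta}$, define the error quantiles in the two directions by
$$q_\pm(T,P)=\inf\{u\ge0:\ P(\pm(T-\theta)>u)\le\delta\}.$$
Define $q(T,P)$ in the same way from $|T-\theta|$. We write $\overline{\lim}$ for $\limsup_{\delta\to0}\limsup_{n\to\infty}$, and $\underline{\lim}$ for the corresponding lower limit.

Call $T$ *$\kappa$-safe*, for $\kappa\ge0$, if for every $L$ and both signs
$$\overline{\lim}\ \sup_{P\in\mathcal D(L)}\frac{q_\pm(T,P)-\kappa\,q_\pm(\hat\theta,P)}{q(\hat\theta,P)}\le0 .$$
The supremum is inside the limit, so the comparison includes all local alternatives in $\mathcal D(L)$. Put
$$\alpha(\kappa)=\max\{0,\ 4^{1/3}-(9\kappa/4)^{1/3}\}.$$
Thus $\alpha(4/5)\approx0.371$, $\alpha(1)\approx0.277$ and $\alpha(16/9)=0$.

**Theorem 1.**

(a) A $\kappa$-safe estimator exists if and only if $\kappa\ge4/5$. Also
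$$\min_T\ \sup_L\ \overline{\lim}\ \sup_{P\in\mathcal D(L)}\frac{q(T,P)}{q(\hat\theta,P)}=\frac45 .$$

(b) If $T$ is $\kappa$-safe, then $\underline{\lim}\ q(T,P)/q(\hat\theta,P)\ge\alpha(\kappa)$ at every regular $P$.

(c) Let $\kappa\ge4/5$ and let $\tilde\theta$ be any estimator. The estimator $T^\kappa$ built from $\tilde\theta$ in (4) below is $\kappa$-safe. If $P$ is regular and $\tilde\theta-\theta=o_P(n^{-1/3})$, then
$$\overline{\lim}\ q(T^\kappa,P)/q(\hat\theta,P)\le\alpha(\kappa).$$
If also $\kappa>16/9$, then $P(T^\kappa=\tilde\theta)\ge1-\delta/2$ for each sufficiently small $\delta$ and all large $n$.

(d) If $T$ is $\kappa$-safe for some $\kappa$ and does not depend on $\delta$, then (b) holds with $1$ in place of $\alpha(\kappa)$.

In particular, take for $\tilde\theta$ the kernel estimator. For $\kappa>16/9$ and small $\delta$, part (c) gives $q(T^\kappa,P)=O(n^{-(\gamma-1)/(2\gamma-1)})$ at each regular pair where $\tilde\theta$ has this rate with $\gamma>2$. For $\kappa<16/9$, part (b) rules out a rate faster than $n^{-1/3}$ at even one regular pair.

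Theorem 1 rests on a more general result. A *signal* is a nondecreasing function $h:\mathbb R\to[-\infty,\infty]$ taking values of both signs, together with a marked point $\theta(h)$ such that $h\le0$ to its left and $h\ge0$ to its right. Functions equal almost everywhere are identified. Write $\|h-k\|$ for the $L^2$ distance, with equal infinite values having difference zero. Define
$$r_\pm(h)=\sup\Big\{s\ge0:\int_0^s h(\theta(h)\pm t)^2\,dt\le1\Big\},\qquad r(h)=\max\{r_+(h),r_-(h)\}.$$
By monotonicity,
$$|h(t)|\ge r(h)^{-1/2}\ \text{ if }|t-\theta(h)|>r(h),\qquad \int_0^s h(\theta(h)\pm t)^2dt\le\frac{s}{r_\pm(h)}\ \text{ if }s<r_\pm(h).\tag{1}$$

We give the signals the metric
$$\operatorname{dist}(h,k)=|\theta(h)-\theta(k)|+\int|\arctan h-\arctan k|\,e^{-|t|}dt .$$
Convergence in this metric means convergence of the marked points, and of the functions at continuity points of the limit. The maps $r_\pm$ are lower semicontinuous by (1) and bounded convergence, and upper semicontinuous by Fatou's lemma. By Helly's selection theorem and (1), the set $\{h:\theta(h)=0,\ r(h)\le1\}$ is compact.

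A *rescaling* sends $h$ to $\sqrt c\,h(x_0+c\,\cdot)$, with marked point $(\theta(h)-x_0)/c$. It preserves $L^2$ distances. A *profile* is a pair $R=(R_+,R_-)$ of nonnegative continuous functions of a signal which are divided by $c$ under such a rescaling. Both $(\kappa r_+,\kappa r_-)$ and $(\kappa r,\kappa r)$ are profiles.

Put
$$\ell=\log(1/\delta),\qquad z=\sqrt{2\ell}+\ell^{1/3},\qquad \rho=z\sqrt{f(\theta)/N}.$$
The signal of a pair $P$ is $h_P=f(\theta)(g/f-1)/\rho$ on $I$, extended by $-\infty$ on the left and $+\infty$ on the right, and marked at $\theta$. We write $R_\pm(P)$ and $r(P)$ for the values at $h_P$. An estimator $T$ *attains* $R$ if, for every $L$ and both signs,
$$\overline{\lim}\ \sup_{P\in\mathcal D(L)}\frac{q_\pm(T,P)-R_\pm(P)}{r(P)}\le0.\tag{2}$$
The condition for attainability will be
$$\theta(k)-\theta(h)\le R_+(h)+R_-(k)\quad\text{for all signals with }\|h-k\|<2.\tag{3}$$

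To construct the estimator, let $\hat\rho$ be $\rho$ with $f(\theta)$ replaced by
$$\tfrac12(\log n)\{F_m(\hat\theta+1/\log n)-F_m(\hat\theta-1/\log n)\},$$
or by $1$ if this vanishes. Let $\Delta_n(x)=G_n(x-)-F_m(x)$. This function is lower semicontinuous and is almost surely minimized on $I$ at $\hat\theta$. Let $\hat h$ be $1/\hat\rho$ times the right derivative of its greatest convex minorant on $I$. Extend $\hat h$ by $\mp\infty$ as before and mark it at $\hat\theta$.

Let $\mathcal C$ be the set of signals $k$ with $\|k-\hat h\|<1$, and define
$$\underline\theta=\sup_{k\in\mathcal C}\{\theta(k)-R_-(k)\},\qquad \overline\theta=\inf_{k\in\mathcal C}\{\theta(k)+R_+(k)\},\qquad T^R=\operatorname{median}(\underline\theta,\tilde\theta,\overline\theta).\tag{4}$$
The two endpoints are semicontinuous functions of $\hat h\in L^2(I)$, hence measurable. Under (3), the triangle inequality gives $\underline\theta\le\overline\theta$. We write $T^\kappa$ when $R_\pm=\kappa r_\pm$.

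Finally, let $h_0(t)=\sqrt3\,t$, so that $r_\pm(h_0)=1$, and put
$$A_\pm=\sup\{\pm\theta(k)-R_\mp(k):\ \|k-h_0\|\le2\}.$$

**Theorem 2.** Let $R$ be a profile.

(a) Some estimator attains $R$ if and only if (3) holds. In that case $T^R$ attains $R$, whatever the choice of $\tilde\theta$.

(b) Suppose that (3) holds and that $P$ is regular. Every $T$ attaining $R$ satisfies
$$\underline{\lim}\ q_\pm(T,P)/r(P)\ge\max(A_\pm,0).$$
If $\tilde\theta-\theta=o_P(n^{-1/3})$, then $\overline{\lim}\ q_\pm(T^R,P)/r(P)\le\max(A_\pm,0)$.

Thus, among all estimators attaining a given profile, $T^R$ is best simultaneously at every regular pair where $\tilde\theta$ beats the cube root rate.

## 3. The attainable errors

We say that a statement holds *eventually* if there is a $\delta_0>0$ such that, for each $\delta<\delta_0$ and each $L$, it holds for all $P\in\mathcal D(L)$ once $n\ge n_0(\delta,L)$.

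Given $P$, write $r=r(P)$. The *local coordinates* of $P$ are given by the rescaling with $x_0=\theta$ and $c=r$. In these coordinates $h_P$ becomes a signal $h$ with $\theta(h)=0$ and $r(h)=1$. If $P$ is regular, then for fixed $\delta$,
$$r\sim(3\rho^2/a^2)^{1/3}\quad\text{and}\quad h\to h_0 .\tag{5}$$
For $\theta+rt\in I$, put
$$d(t)=\frac{\sqrt r}{\rho}(g-f)(\theta+rt),\qquad S(t)=\frac{\Delta_n(\theta+rt)-\Delta_n(\theta)}{\rho\sqrt r},\qquad \xi(t)=S(t)-\int_0^td .$$
Extend $\xi$ to $\mathbb R$ by its values at the endpoints. Let $\|\xi\|_*=\sup_t|\xi(t)|/(1+|t|)$, and let $W$ be a standard two-sided Brownian motion.

**Lemma 1.** Fix $\delta$ and $L$. Along any sequence of pairs in $\mathcal D(L)$, we have $r\to0$, $\hat\rho/\rho\to1$ in probability, and $z\xi\to W$ weakly in the norm $\|\cdot\|_*$. Moreover, given $\varepsilon,M>0$ and large $n$, the function $d$ has the sign of $h$, and at each point of its domain
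$$\text{either}\quad|d(t)-h(t)|\le\tfrac\varepsilon2|h(t)|,\qquad\text{or}\quad|t|>M\ \text{ and }\ |d(t)|>M.\tag{6}$$

**Proof.** Since $\rho\to0$, (A2) and (A3) give $r\to0$. For large $n$, (A2) then gives
$$\rho^2=f(\theta)^2\int_\theta^{\theta+r_+}(g/f-1)^2=o(r).$$
Hence $\sqrt r/\rho\to\infty$ and $Nr\to\infty$.

We have $d(t)=h(t)f(\theta+rt)/f(\theta)$. By (A2), the first alternative in (6) holds when $|rt|$ is below a small constant. By (A3), the second holds elsewhere.

The Dvoretzky–Kiefer–Wolfowitz inequality and (A3) give $\hat\theta-\theta\to0$ in probability. The same inequality and (A2) give $\hat\rho/\rho\to1$.

On bounded intervals, $z\xi\to W$ by the functional central limit theorem for local empirical processes (van der Vaart and Wellner, 1996, Section 2.11). Indeed $Nr\to\infty$ gives Lindeberg's condition, and (A2) identifies the covariance. The maximal inequality for the class of intervals (ibid., Theorem 2.14.1) gives $E\sup_{|t|\le s}|z\xi(t)|\le C_L\sqrt s$. Summing over dyadic $s$, we get $E\sup_{|t|\ge K}|z\xi(t)/t|=O(K^{-1/2})$ uniformly in $n$. This gives convergence in $\|\cdot\|_*$. ∎

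The true signal need not belong to $\mathcal C$, since the $L^2$ error of $\hat h$ accumulates over all of $I$. The main probabilistic step is that $\mathcal C$ nevertheless contains a local approximation to it.

**Lemma 2.** Let $\eta>0$. Eventually, with probability at least $1-\delta/3$, the set $\mathcal C$ contains a signal $k$ with $\operatorname{dist}(k,h)<\eta$ in local coordinates.

**Proof.** Let $0<\varepsilon<1/2$ and $M=1/\varepsilon$. Constants $C$ in this proof depend only on $\varepsilon$.

*Envelopes.* Put
$$\tau=\sup\{t\le M:h(t)\le M\}\ge0,\qquad h^*(t)=\max\{h(t),h(-M),-M\}.$$
Let $U=h^*+\varepsilon|h^*|$ on $(-\infty,\tau-\varepsilon)$, and $U=+\infty$ elsewhere. Then $U$ is nondecreasing, $U\ge h$, and $U\le0$ to the left of $-\varepsilon$. On $[-M,M]\setminus[\tau-\varepsilon,\tau]$ we have $\arctan U-\arctan h\le2\varepsilon$.

Define a lower envelope $V$ by the reflected construction. Any nondecreasing $k$ with $V\le k\le U$ can be marked at a point of $[-\varepsilon,\varepsilon]$, and $\operatorname{dist}(k,h)$ is then at most an absolute constant times $\varepsilon$. Fix $\varepsilon$ so that this bound is below $\eta/2$.

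By (6), $V\le d\le U$ for large $n$. On $t\le-M$ the function $U$ is constant, and $|h^*|\ge1$ by (1). So (6) also gives
$$d(t)\le U(-M)-\varepsilon/2\qquad(t\le-M).\tag{7}$$

*A likely event.* Put $K=3M+16M^2$ and $J=\lceil\sqrt\ell\,\rceil$. Divide $[-K,K]$ into $J$ equal cells, and let $\bar\xi$ be the linear interpolant of $\xi$ on this grid. Consider the event
$$\sup_t\frac{|\xi(t)|}{2M+\varepsilon|t|/4}<1,\qquad\|\bar\xi'\|<\frac{\sqrt{2\ell+4}+\sqrt J}{z},\qquad\sup_{[-K,K]}|\xi-\bar\xi|<\sqrt{K/J}.\tag{8}$$
With $W/z$ in place of $\xi$, these inequalities fail with probabilities at most $4e^{-z^2}$, $e^{-2}\delta$ and $2Je^{-z^2}$. The three bounds come respectively from the linear boundary crossing formula, Gaussian concentration for a $\chi_J$ variable, and the tail of the maximum of a Brownian bridge. Their sum is below $\delta/4$ for small $\delta$.

The event (8) is open for $\|\cdot\|_*$. By Lemma 1 it eventually has probability greater than $1-\delta/4$. We work on this event.

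*Localization.* Let $\hat S$ be the greatest convex minorant of $S$, and let $y$ be its right derivative, extended by $\mp\infty$. Thus $\hat h=(\rho/\hat\rho)y$ in local coordinates. Consideration of the last knot of $\hat S$ not exceeding $t$ shows that
$$y(t)\le\sup_{s\le t}\frac{S(s_0)-S(s)}{s_0-s}\qquad\text{for every }s_0>t.\tag{9}$$

For $t\le-K$, take $s_0=-M$. By (8), the contribution of $\xi$ to (9) is at most
$$\frac{4M+\varepsilon(|s|+M)/4}{|s|-M}\le\frac\varepsilon2 .$$
Together with (7), this gives $y(t)\le U(t)$.

For $t<\tau-\varepsilon$, take $s_0=\tau$. Since $d\le2M$ to the left of $\tau$, (8) and (9) give $y(t)\le C$.

It follows that $(y-U)_+$ vanishes outside $[-K,\tau-\varepsilon)$. On that interval it equals $(\max(y,-M)-U)_+$, where both $\max(y,-M)$ and $U$ are monotone and bounded in absolute value by $C$. So its total variation is at most a constant $C$. The same reasoning applies to $(V-y)_+$.

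Now put
$$k=\operatorname{median}(V,y,U),\qquad\psi=y-k=(y-U)_+-(V-y)_+ .$$
Then $k$ is nondecreasing, and $\psi$ is supported in $[-K,K]$ with total variation at most $C$.

*The distance from $y$ to $k$.* Where $\psi>0$ we have $k=U\ge d$, and where $\psi<0$ we have $k=V\le d$. Hence $\|\psi\|^2\le\int\psi\,(y-d)$.

Between the knots of $\hat S$, the function $\psi$ is nonincreasing and $\hat S\le S$. At the knots $\hat S=S$. Therefore $-\int\hat S\,d\psi\le-\int S\,d\psi$, and integration by parts gives
$$\|\psi\|^2\le-\int\xi\,d\psi=\int\psi\,\bar\xi'-\int(\xi-\bar\xi)\,d\psi\le\|\psi\|\,\|\bar\xi'\|+C\sqrt{K/J}.$$
Consequently either $\|\psi\|\le1/2$ or
$$\|\psi\|\le1-\ell^{1/3}/z+C\ell^{-1/4}.$$
Since $\ell^{1/3}/z$ is of order $\ell^{-1/6}$, this bound is below $1$ for small $\delta$, and it does not depend on $n$. As $\hat\rho/\rho\to1$, the signal $(\rho/\hat\rho)k$ has the required properties outside a further event whose probability tends to zero. ∎

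A continuous function on a metric space is uniformly continuous at the points of a compact set. Lemma 2 therefore has the following consequence in the original coordinates. For every profile $R$ and $\varepsilon>0$, eventually, with probability at least $1-\delta/3$,
$$\text{some }k\in\mathcal C\text{ has}\quad|\theta(k)-\theta|+|R_+(k)-R_+(P)|+|R_-(k)-R_-(P)|\le\varepsilon r.\tag{10}$$

We next identify the error of the empirical estimator.

**Lemma 3.** For $0<\varepsilon<1$, eventually
$$|q_\pm(\hat\theta,P)-r_\pm(P)|\le\varepsilon r\qquad\text{and}\qquad|q(\hat\theta,P)-r|\le\varepsilon r .$$

**Proof.** Let $k\in\mathcal C$. Between $\theta(k)$ and $\hat\theta$, the functions $k$ and $\hat h$ have opposite signs, so the integral of $k^2$ there is less than $1$. Hence $-r_-(k)\le\hat\theta-\theta(k)\le r_+(k)$, and (10) gives all the upper bounds.

For the lower bounds it suffices, by symmetry, to treat $q_+$. Use local coordinates. We may assume $r_+(h)>\varepsilon$. Put
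$$s=r_+(h)-\varepsilon,\qquad s'=s+\varepsilon/2,\qquad w=(h+\varepsilon/8)1_{[0,s']}.$$
By (1), $\|w\|\le\sqrt{1-\varepsilon/2}+\varepsilon/8\le1-\varepsilon/8$.

Let $\eta=\varepsilon^2/100$ and consider the event $\|\xi+\int_0^{\cdot}w\|_*<\eta$. By (1) and (6), on this event and for large $n$,
$$S(s')\le-\varepsilon s'/8+2\eta+o(1),$$
$$S(t)\ge-\varepsilon s/8-2\eta-o(1)\quad(0\le t\le s),$$
$$S(t)\ge\tfrac12(|t|-1)_+-\eta(1+|t|)\ge-2\eta\quad(t\le0).$$
Since $\varepsilon^2/16>4\eta$, every minimizer of $S$ exceeds $s$.

Along any sequence of pairs, pass to a subsequence on which $w$ converges weakly in $L^2[0,1]$. Its primitives then converge uniformly. By Lemma 1 and the Cameron–Martin inequality for symmetric sets, the lower limit of the probability of our event is at least
$$\exp\{-z^2(1-\varepsilon/8)^2/2\}\ \Pr(\|W\|_*<z\eta).$$
This exceeds $\delta$ for small $\delta$, because $z^2\sim2\ell$. ∎

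For the lower bounds in Theorem 2, call a signal *tame* if it is infinitely differentiable, has a positive derivative, and equals $h_0$ outside a compact set.

Signals $h$ have tame approximations $h^{(j)}\to h$ such that
$$\limsup_j\|h^{(j)}-k^{(j)}\|\le\|h-k\|,\qquad h_0^{(j)}=h_0.\tag{11}$$
To obtain them, first truncate $h$ at $\pm\sqrt3\,j$ on $[-j,j]$ and replace it by $h_0$ elsewhere. Next convolve with a smooth symmetric density supported on $[-1/j,1/j]$. Finally take a convex combination, with weight $1/j$ on a fixed tame signal vanishing at $\theta(h)$, choosing $h_0$ for this signal when $\theta(h)=0$. The first two steps do not increase distances, and the third adds $O(1/j)$. For large $j$, the zero of $h^{(j)}$ is within $1/j$ of $\theta(h)$.

**Lemma 4.** Let $P$ be regular. For each tame $k$ there are pairs $P_k$, depending on $n$ and $\delta$, and a constant $L'$ depending on neither, with $P_{h_0}=P$ and the following properties for fixed $\delta$ as $n\to\infty$.

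(i) For large $n$, $P_k\in\mathcal D(L')$ and $|g_k(x)-f_k(x)|\ge|x-\theta(P_k)|/L'$ on $I$.

(ii) In the local coordinates of $P$, the signal of $P_k$ converges to $k$.

(iii) For tame $h$ and $k$, the log likelihood ratio of $P_k$ to $P_h$ converges under $P_h$ to the normal law with mean $-\sigma^2/2$ and variance $\sigma^2$, where $\sigma=z\|k-h\|$.

**Proof.** Choose a compact neighborhood of $\theta$ on which $(g/f)'$ is continuous and positive. Let $\chi$ be a smooth function of integral $1$, supported in this neighborhood away from $\theta$. Put
$$\varphi(x)=\frac\rho{\sqrt r}\,(k-h_0)\Big(\frac{x-\theta}r\Big)-c_n\chi(x),\qquad c_n=\rho\sqrt r\int(k-h_0)=O(n^{-2/3}),$$
$$f_k=f-\frac n{m+n}\,\varphi,\qquad g_k=g+\frac m{m+n}\,\varphi .$$
Then $\int\varphi=0$ and $\varphi\to0$ uniformly. By (5), $\rho r^{-3/2}\to a/\sqrt3$, so for large $n$ the derivative $\varphi'$ has a bound independent of $\delta$.

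Uniformly for $t$ in bounded sets,
$$(g_k/f_k)'(\theta+rt)\to\frac{a\,k'(t)}{\sqrt3\,f(\theta)}>0 .$$
Outside the support of the first term of $\varphi$, the derivative of the likelihood ratio changes by $o(1)$. This proves (i), and (ii) follows from (5).

The densities are bounded below on $I$ and the perturbations vanish uniformly. A second order expansion of the logarithm and Lindeberg's theorem therefore give (iii). The terms involving $\chi$ are negligible since $nc_n^2\to0$, and the variance is
$$\frac{mn^2+nm^2}{(m+n)^2}\cdot\frac{\rho^2\|k-h\|^2}{f(\theta)}+o(1)=z^2\|k-h\|^2+o(1).\qquad∎$$

**Proof of Theorem 2.** *Sufficiency in (a).* Under (3), $T^R\in[\underline\theta,\overline\theta]$. By (10), eventually, with probability at least $1-\delta/3$,
$$-R_-(P)-\varepsilon r\le T^R-\theta\le R_+(P)+\varepsilon r.\tag{12}$$
So $T^R$ attains $R$.

*Necessity in (a).* Fix a regular $P$ and tame $h,k$ with $\|h-k\|<2$. Let $\Phi$ be the standard normal distribution function. By Lemma 4(iii), the smallest sum of error probabilities for testing $P_h$ against $P_k$ tends to $2\Phi(-z\|h-k\|/2)$. This exceeds $2\delta$ for small $\delta$. Hence, for large $n$, every $T$ satisfies
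$$q_+(T,P_h)+q_-(T,P_k)\ge\theta(P_k)-\theta(P_h).\tag{13}$$
Otherwise the test which rejects when $T>\theta(P_h)+q_+(T,P_h)$ would have both errors at most $\delta$.

If $T$ attains $R$, divide (13) by $r(P)$ and use (2), Lemma 4(ii) and the continuity of $R_\pm$ and $r$. This gives (3) for tame signals, and (11) extends it to all signals.

*The upper bound in (b).* Suppose that $h_j\to h_0$ and $\|k_j-h_j\|\le2$. By Helly's theorem and Fatou's lemma, a subsequence of the functions $k_j$ converges to a nondecreasing $k$ with $\|k-h_0\|\le2$. This $k$ takes both signs, so the marked points are bounded along the subsequence. A further subsequence thus converges in the metric of signals. By continuity of $R$, the suprema $A_\pm$ are attained, and
$$\limsup_j\{\pm\theta(k_j)-R_\mp(k_j)\}\le A_\pm .$$

By Lemma 2 and (5), with probability at least $1-\delta/3$ some member of $\mathcal C$ is as close as we please to $h_0$ in local coordinates. All other members are within $L^2$ distance $2$ of it. Also $r$ is of order $n^{-1/3}$. So for $\varepsilon>0$, small $\delta$ and large $n$, with probability at least $1-\delta/2$,
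$$\underline\theta\le\theta+(A_++\varepsilon)r,\qquad\overline\theta\ge\theta-(A_-+\varepsilon)r,\qquad|\tilde\theta-\theta|\le\varepsilon r.\tag{14}$$
The upper bound follows from $\min(\overline\theta,\tilde\theta)\le T^R\le\max(\underline\theta,\tilde\theta)$.

*The lower bound in (b).* Take $h=h_0$ in (13) and use (11). For every signal $k$ with $\|k-h_0\|<2$ we obtain
$$\underline{\lim}\ q_+(T,P)/r(P)\ge\theta(k)-R_-(k).$$
Suppose that $A_+>0$, and let $k$ attain it. Then $\theta(k)>0$. For small $\eta>0$, replace $k$ by $\max(k,\eta)$ to the right of $\theta(k)-\eta$, and move the marked point there. The new signal is strictly closer to $h_0$ in $L^2$, and it converges to $k$ as $\eta\to0$. This gives the bound $A_+$. The other sign is symmetric. ∎

## 4. Two extremal problems

It remains to evaluate condition (3) and the constants $A_\pm$ when $R_\pm=\kappa r_\pm$.

**Lemma 5.** If $\|h-k\|\le2$, then $\theta(k)-\theta(h)\le\frac45\{r_+(h)+r_-(k)\}$.

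**Proof.** We may assume $\theta(k)>\theta(h)$, and then rescale so that $\theta(h)=0$ and $\theta(k)=1$. On $(0,1)$ put $u=h$ and $v=-k$. Both are nonnegative, $u$ is nondecreasing, $v$ is nonincreasing, and $\int_0^1(u+v)^2\le4$.

If $r_+(h)<1$, then $\int_0^{r_+(h)}u^2=1$, and monotonicity gives $4\ge\int_0^1u^2\ge1/r_+(h)$. So in all cases $r_+(h)\ge1/4$, and likewise $r_-(k)\ge1/4$.

Suppose, for a contradiction, that $r_+(h)+r_-(k)<5/4$. Both terms are then less than $1$. Put
$$s_2=r_+(h),\qquad s_1=\min\{s_2,\,1-r_-(k)\},\qquad e=s_2-s_1<1/4 .$$
Then $\int_0^{s_2}u^2\ge1$ and $\int_{s_1}^1v^2\ge1$. These properties are preserved by reflecting the interval and exchanging $u$ and $v$. So we may assume $0<B=u(s_2)\le v(s_1)$. Now
$$\int_0^1u^2\ge1+B^2(1-s_2),\qquad\int_0^1v^2\ge1+B^2s_1,\qquad\int_0^1uv\ge\int_0^{s_1}u^2\ge1-B^2e .$$
Hence $\int_0^1(u+v)^2\ge4+B^2(1-3e)>4$, a contradiction. ∎

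**Lemma 6.** Let $R_\pm=\kappa r_\pm$. Then $A_+=A_-=\alpha(\kappa)$ for $4/5\le\kappa\le16/9$, and $A_+=A_-<0$ for $\kappa>16/9$.

**Proof.** By reflection, $A_+=A_-$. Let $4/5\le\kappa\le16/9$ and put
$$c=4^{1/3},\qquad b_*=(2\kappa/3)^{1/3},\qquad D_*=c-b_*>0,\qquad w_*=1/(3b_*^2)<c .$$
Let $k$ equal $-\sqrt3\,b_*$ on $(-b_*,D_*)$ and $h_0$ elsewhere, and mark it at $D_*$. Then $\|k-h_0\|^2=c^3=4$ and $r_-(k)=w_*$. Therefore
$$A_+\ge D_*-\kappa w_*=c-\tfrac32b_*=\alpha(\kappa).$$

For the converse, take any $k$ with $\|k-h_0\|\le2$, and put $D=\theta(k)$ and $p=D-r_-(k)$. We must bound
$$Q=D-\kappa r_-(k)=(1-\kappa)D+\kappa p .$$
If $D\le0$, then $Q\le0$. So let $D>0$. Since $k\le0$ on $(0,D)$, we have $D^3\le4$.

If $p\le0$, then $Q\le(1-\kappa)_+\,c\le\alpha(\kappa)$, because $(9\kappa/4)^{1/3}\le\kappa c$ for $\kappa\ge3/4$.

Now let $p>0$, and put
$$v=-k/\sqrt3,\qquad b=v(p),\qquad w=1/(3b^2),\qquad x=p+w .$$
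On $(p,D)$ we have $0\le v\le b$ and $\int_p^Dv^2=1/3=b^2w$. Hence $x\le D$, and
$$\int_p^Dt\,v\,dt\ge b^{-1}\int_p^Dt\,v^2dt\ge b\int_p^xt\,dt .$$
Also $v\ge b$ to the left of $p$. It follows that
$$4\ge3\int_{-b}^D(v+t)^2dt\ge3\int_{-b}^x(b+t)^2dt+3\int_x^Dt^2dt=\Gamma(D,x,w),$$
where, with $b=(3w)^{-1/2}$,
$$\Gamma(D,x,w)=D^3+(x+b)^3-x^3=D^3+\frac{3(x+b/2)^2}{\sqrt{3w}}+\frac{b^3}4 .$$

The function $\Gamma$ is convex on the positive orthant. Indeed, $b$ and $b^3$ are convex in $w$, and the square of a nonnegative convex function divided by a positive concave function is convex.

At $(D_*,D_*,w_*)$, the value of $\Gamma$ is $4$ and its gradient is
$$3c^2\,(\mu,\ 1-\mu,\ -\kappa),\qquad\mu=(D_*/c)^2=\{1-(\kappa/6)^{1/3}\}^2 .$$
The tangent plane inequality therefore gives
$$\mu D+(1-\mu)x-\kappa w\le D_*-\kappa w_*=\alpha(\kappa).$$
We have $\mu\ge1-\kappa$. This is clear for $\kappa\ge1$, and for $4/5\le\kappa<1$ it follows from $\mu\ge(1-6^{-1/3})^2>1/5$. Since $x\le D$,
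$$Q=(1-\kappa)D+\kappa x-\kappa w\le\mu D+(1-\mu)x-\kappa w\le\alpha(\kappa).$$

Finally let $\kappa>16/9$, and let $k$ attain $A_+$. As $k$ is finite, $r_-(k)>0$. Hence $A_+<\theta(k)-\frac{16}9r_-(k)\le\alpha(16/9)=0$. ∎

**Proof of Theorem 1.** By Lemma 3, an estimator is $\kappa$-safe exactly when it attains $(\kappa r_+,\kappa r_-)$.

(a) For $\kappa\ge4/5$, this profile is attainable by Lemma 5 and Theorem 2. By (12) and Lemma 3, $T^{4/5}$ also gives the ratio $4/5$ for the absolute error.

Conversely, an estimator which is $\kappa$-safe, or which gives the ratio $\kappa$ for the absolute error, attains $(\kappa r,\kappa r)$. Let $h$ and $k$ both equal $-\infty$ to the left of $0$ and $+\infty$ to the right of $1$. On $(0,1)$ let $h=B\in(1,2)$ and $k=0$, with $\theta(h)=0$ and $\theta(k)=1$. Then $\|h-k\|=B$, $r(h)=B^{-2}$ and $r(k)=1$. Condition (3) gives $1\le\kappa(1+B^{-2})$. Letting $B\uparrow2$, we obtain $\kappa\ge4/5$.

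(b) This follows from Theorem 2(b), Lemma 3 and Lemma 6.

(c) Safety follows from Lemma 5 and Theorem 2(a). The bound at $P$ follows from (14), Lemma 3 and Lemma 6. If $\kappa>16/9$, then $A_\pm<0$. For small $\varepsilon$, (14) then gives $\underline\theta<\tilde\theta<\overline\theta$, so that $T^\kappa=\tilde\theta$.

(d) Let $P$ be regular, and let $k$ be tame with $\|k-h_0\|<1$. Take $P_k$ and $L'$ from Lemma 4. Apply the safety of $T$ on $\mathcal D(L')$ at one fixed, sufficiently small level $\delta_1<1/2$. Because $T$ does not depend on the level, Lemma 4(i) gives
$$P_k\{T\ge\theta(P_k)-Cn^{-1/3}\}\ge1/2$$
for large $n$, with $C$ independent of $\delta$.

Let $\varepsilon>0$. By (5) and Lemma 4(ii), for small $\delta$ and large $n$ the event $\{T>\theta+(\theta(k)-\varepsilon)r\}$ has $P_k$-probability at least $1/2$. By Lemma 4(iii) and the Neyman–Pearson lemma, the lower limit of its $P$-probability is at least $\Phi(-z\|k-h_0\|)$. This exceeds $\delta$ for small $\delta$. Thus $\underline{\lim}\ q(T,P)/r\ge\theta(k)$.

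By (11), the same bound holds for the signal obtained from $h_0$ by setting it to zero on $(0,s)$ and marking it at $s$, for any $s<1$. Indeed its distance from $h_0$ is $s^{3/2}<1$. Letting $s\uparrow1$ and applying Lemma 3 proves (d). ∎
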